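# Minimax Pointwise Redundancy for Memoryless Models With Known Probabilities and Unknown Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much of the minimax pointwise redundancy of $m$-ary memoryless models is certain to be saved when the coder is told all the symbol probabilities, but not which symbol has which probability. We obtain two results. First, we find the asymptotics of this saving for every growth rate of $m$ relative to the sequence length $n$. Leading constants are identified except at two critical scales, where we find the order. One constant is the ground state energy of the one-dimensional Schrödinger–Newton functional. Second, we show that the saving has two peaks. As $m$ grows, it rises to order $n^{1/3}$, falls to order $(n\ln n)^{1/5}$, rises again to order $n^{1/4}$, and falls to order $\ln^2 n$ when $m$ is proportional to $n$. The proofs represent the sorted symbol counts as a random walk in a potential.**

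***Index Terms*—Large alphabet, memoryless sources, minimax pointwise redundancy, profiles, side information, variational methods.**

## I. Introduction

Prior knowledge about a source lowers the cost of coding it universally. For individual sequences, that cost is the minimax pointwise redundancy of the family $\mathcal S$ of models consistent with what is known. For sequences of length $n$ over an alphabet $\mathcal A$ of size $m$, Shtarkov [12] showed that it equals

$$R_n^*(\mathcal S)=\ln\sum_{x\in\mathcal A^n}\sup_{P\in\mathcal S}P(x).\tag{1}$$

We measure code lengths in nats and do not round them. For the family $\mathcal M_0$ of all memoryless models, write $R_n^*(\mathcal M_0)=d_{n,m}=\ln D_{n,m}$. Its growth for large alphabets was studied by Orlitsky and Santhanam [8] and determined precisely by Szpankowski and Weinberger [15].

The latter paper also measures the value of partial knowledge, by fixing the probabilities of some designated symbols. Such knowledge has two parts: a list of numbers, and the symbols to which they belong. The first is often available without the second, as when a rank-frequency curve is known but the ranking is not. In this paper, we ask what the numbers alone are worth, even when *all* of them are given.

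For a probability vector $\mathbf q=(q_1\ge\dots\ge q_m)$, let $\mathcal M_{\mathbf q}$ consist of the memoryless models that assign these probabilities to the symbols in some order. Put $R_n^*(\mathcal M_{\mathbf q})=\ln D_n(\mathbf q)$. The saving that is guaranteed, whichever list is revealed, is

$$\Delta_{n,m}:=d_{n,m}-\max_{\mathbf q}\ln D_n(\mathbf q).\tag{2}$$

One might expect a longer list to be worth more. Theorem 1 gives the asymptotics of $\Delta_{n,m}$ and shows otherwise. In particular, if $m=n^{x+o(1)}$, then $\Delta_{n,m}=n^{y+o(1)}$ with the following exponents.

| $x$ | $(0,\frac13]$ | $[\frac13,\frac35]$ | $[\frac35,\frac34]$ | $[\frac34,1]$ |
|---|---|---|---|---|
| $y$ | $x$ | $(1-x)/2$ | $x/3$ | $1-x$ |

Theorem 2 evaluates the two peaks and the valley between them. It implies that no label-free side information can guarantee a saving of more than $O(n^{1/3})$ nats, whatever the alphabet size.

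Section II collects the facts we need about $D_{n,m}$. Section III states and discusses the theorems, and Section IV proves them.

## II. Background

We write $f\asymp g$ for $f=\Theta(g)$, $f\ll g$ for $f=o(g)$, and $\ln_+x=\max(\ln x,0)$. Relative entropy, Shannon entropy, and differential entropy are denoted $\mathrm{KL}$, $\mathrm{Ent}$, and $\mathrm{ent}$. Norms are $L^2$ norms.

Let $w_k=k^ke^{-k}/k!$, with $w_0=1$. This sequence decreases, and $w_k\sim(2\pi k)^{-1/2}$. With $\beta(z)=\sum_kw_kz^k$, one has $w_nD_{n,m}=[z^n]\beta(z)^m$ [14]. Define $\gamma\in(0,1)$ and $\theta>0$ by

$$\gamma^{-2}-\gamma^{-1}=n/m,\qquad \theta=-\ln(1-\gamma)-\gamma.\tag{3}$$

By [15, eqs. (30)–(34)], $z=e^{-\theta}$ is the saddle point of $\beta(z)^mz^{-n}$, and $\beta(e^{-\theta})=1/\gamma$. For $n,m\to\infty$, [15, eqs. (38), (40)] give

$$D_{n,m}\asymp\gamma^{-m}e^{\theta n}(1+n/m)^{-1/2}.\tag{4}$$

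(The saddle point in [15] is computed with $n+1$ in place of $n$, which affects (4) by a bounded factor.) Put

$$\rho_k=m\gamma w_ke^{-\theta k},\qquad s(k)=\sum_{l\ge k}\rho_l .$$

The saddle point equations say that $\sum_{k\ge0}\rho_k=m$ and $\sum_k k\rho_k=n$. Since $w_k$ decreases,

$$s(k+l)\le e^{-\theta l}s(k),\qquad s(k)\le(1+1/\theta)\rho_k.\tag{5}$$

If $m\ll n$, then

$$\theta\sim\frac m{2n},\qquad \rho_k\sim m\sqrt{\frac{\theta}{\pi k}}\,e^{-\theta k}\quad(k\to\infty),\tag{6}$$

and the last relation holds with $\asymp$ for all $k\ge1$. If $n\ll m$, then $\rho_k\sim(k^k/k!)\,n^k/m^{k-1}$ for fixed $k$.

A *profile* is a finitely supported sequence $\varphi=(\varphi_k)_{k\ge0}$ of nonnegative integers, where $\varphi_k$ is the number of symbols that occur $k$ times. We call $k$ a *level*. Write $N_1\ge N_2\ge\cdots$ for the sorted counts, $H_k=\sum_{l\ge k}\varphi_l$, and $S=\sum_{k\ge1}H_k$ for the sequence length. Thus $N_i\ge k$ if and only if $H_k\ge i$. Let $\Omega_l=\{H_0=m,\ S=l\}$.

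From now on, $P$ denotes the law under which the $\varphi_k$ are independent Poisson variables with means $\rho_k$. It is the profile version of the tilted distribution of Yang and Barron [16].

We also need two general properties of Shtarkov sums.

*Lemma 1:* $D_l(\mathbf q)$ is nondecreasing in $l$, and $l^{-1}\ln D_l(\mathbf q)$ is nonincreasing.

*Proof:* For the first claim, extend each sequence by one symbol drawn from its best model. For the second, let $\hat p$ be the maximized likelihood, and let $x^{(j)}$ be $x\in\mathcal A^{l+1}$ with its $j$th symbol deleted. Then $\hat p(x)\le\prod_j\hat p(x^{(j)})^{1/l}$. By the generalized Hölder (Loomis–Whitney) inequality [7], the sum of this product over $x$ is at most $D_l(\mathbf q)^{(l+1)/l}$. □

## III. Main Results

### A. Model Families $\mathcal M_{\mathbf q}$

Define

$$\kappa:=\inf\Big\{\tfrac12\|f'\|^2+\tfrac14\iint|x-y|f(x)^2f(y)^2\,dx\,dy:\ f\in H^1(\mathbb R),\ \|f\|=1\Big\}\tag{7}$$

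and $c_*:=(3/\pi)^{1/6}\,\Gamma(1/6)\,\kappa$. Remark 1 shows that $2.23<c_*<2.25$.

*Theorem 1:* Let $n\to\infty$ and $m=m(n)\ge2$.

i) For $m=O(n^{1/3})$,

$$\Delta_{n,m}=d_{n,m}-\ln m!+O(m^4/n).\tag{8}$$

If $1\ll m\ll n^{1/3}$, this equals $\frac{m-1}2\ln\frac n{m^3}+\frac{3m}2+o(m)$. If $m\asymp n^{1/3}$, then $\Delta_{n,m}\asymp n^{1/3}$.

ii) For $n^{1/3}\ll m\ll n^{3/4}$,

$$\Delta_{n,m}\sim\sqrt{\frac nm\ln\frac{m^3}n}+c_*m^{1/3}.\tag{9}$$

iii) For $n^{3/4}\ll m\le n^{1+o(1)}$, with $\theta$ given by (3),

$$\Delta_{n,m}\sim\frac1{4\theta}\ln^2\frac{m^4}{n^3}.\tag{10}$$

If $m\asymp n^{3/4}$, then $\Delta_{n,m}\asymp n^{1/4}$.

iv) For $m\ge n^{1+\eta}$, where $\eta$ is a positive constant,

$$\Delta_{n,m}=\frac12\sum_{k\ge2}\ln_+\frac{n^k}{m^{k-1}}+O(1).\tag{11}$$

### B. Discussion of Theorem 1

*Significance and Related Work:* For $m\ll n$, the factor $1/(4\theta)$ in (10) is asymptotic to $n/(2m)$. For $m=n$, the full redundancy is asymptotically about $0.826\,n$, of which the list of probabilities is only certain to save about $0.726\ln^2n$.

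The closest earlier work is that of Falahatgar *et al.* [5], who studied the families $\mathcal M_{\mathbf q}$. They observed that $D_n(\mathbf q)\le m!$ and asked whether knowing the probabilities still helps when $n\ll m$. They showed that, for a Zipf vector over a sufficiently large alphabet, the worst-case redundancy has the same order as $d_{n,m}$. Feder *et al.* [6, Corollary 15] found the leading term of the *average* minimax redundancy for permuted Zipf laws. An oracle that knows the distribution up to permutation also appears in competitive estimation [10].

To our knowledge, the difference (2) has not been studied. The elementary estimate, obtained by fitting $\mathbf q$ to the profile that contributes most to (1), is the logarithm of the number of partitions of $n$, which is of order $\sqrt n$.

It is tempting to identify $\Delta_{n,m}$ with the redundancy of patterns [9], which measures the cost of not knowing the unlabeled probabilities. That quantity also changes behavior near $m=n^{1/3}$ [11]. However, it is nondecreasing in $m$ and reaches $n^{1/3+o(1)}$ [1]. Theorem 1 shows that the two quantities are very different for larger alphabets.

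*Origin of the Regimes:* The following picture is informal and is not used in the proof. The process $H_k-s(k)$ is a random walk with step variance $\rho_k$. A list $\mathbf q$ explains a sequence well only if this walk stays near a prescribed path, and $\Delta_{n,m}$ is the least cost of keeping it there.

- If $k^{-1/2}\ll\rho_k\ll k^{1/2}$, a sorted count fluctuates over many levels. The confining potential is quadratic, and level $k$ costs $1/(2\sqrt k)$.
- If $k^{1/2}\ll\rho_k\ll k^2$, a sorted count typically moves by at most one level. The best potential depends on the law of the walk itself, and the level costs $\kappa(\rho_k/k^2)^{1/3}$.
- If $\rho_k\gg k^2$, the walk is pinned at every step, at cost about $\frac12\ln(\rho_k/k^2)$.

The second rise of $\Delta_{n,m}$ is thus caused by the integrality of the counts. The first regime resembles the one-dimensional Coulomb gas [2]. The functional (7) is that of the one-dimensional Schrödinger–Newton equation [3]. The idea of reducing an entropy and a self-interaction to a functional of this kind is familiar from the work of Donsker and Varadhan on the polaron [4]. We use no results from these three papers.

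### C. Label-Free Side Information

Call side information *label-free* if it is a function of the source distribution that is invariant under permutations of $\mathcal A$. Examples are the entropy, the support size, and the values of the $M$ largest probabilities. Each value of such a function defines a union of families $\mathcal M_{\mathbf q}$, and one of these unions contains the maximizer in (2). Hence $\Delta_{n,m}$ is the largest saving that any label-free side information can guarantee.

*Theorem 2:* As $n\to\infty$,

$$\sup_{m\ge2}\Delta_{n,m}\asymp n^{1/3},\qquad \sup_{m\ge n^{3/5}}\Delta_{n,m}\asymp n^{1/4},$$

whereas

$$\min_{n^{1/3}\le m\le n^{3/4}}\Delta_{n,m}\sim\frac53\Big(\frac95\,c_*^3\,n\ln n\Big)^{1/5}.$$

### D. Discussion of Theorem 2

*Asymptotics:* The peaks occur at $m\asymp n^{1/3}$ and $m\asymp n^{3/4}$, and the valley at $m\asymp(n\ln n)^{3/5}$. We do not determine the constants at the peaks.

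*Alternative Interpretation:* Suppose that a text drawn from $\mathbf q$ is enciphered by a uniformly random substitution. The best attack recovers the whole key with probability $D_n(\mathbf q)/m!$. The most vulnerable memoryless source therefore yields its key with probability $e^{-\Delta_{n,m}}D_{n,m}/m!$. By Theorem 2, the simple upper bound $D_{n,m}/m!$ is accurate to a factor $e^{O(n^{1/3})}$ for all $m$, and this order cannot be improved.

## IV. Proofs of Main Theorems

### A. Proof of Theorem 1

We first express $\Delta:=\Delta_{n,m}$ as a variational problem. We then bound that problem from below and from above, and finally treat the four cases. Except in the proof of (8), we have $m\to\infty$. We pass to subsequences whenever convenient.

Let $L(x,y)=x\ln(x/y)-x+y$. For a nonzero vector $\lambda_1\ge\dots\ge\lambda_m\ge0$ and a law $Q$ on profiles with $H_0=m$, define

$$\mathcal E_\lambda=\sum_{i=1}^mL(N_i,\lambda_i),\qquad F(Q,\lambda)=\mathrm{KL}(Q\|P)+\mathbf E_Q\mathcal E_\lambda .$$

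*Lemma 2:* a) With the minimum taken over all $\lambda$ and all $Q$ supported on $\Omega_n$,

$$\Delta=\min F(Q,\lambda)-\tfrac12\ln\big(n(m+n)\big)+O(1).\tag{12}$$

b) If $Q$ is supported on $\{H_0=m\}$ and $p=Q(|S-n|\le W)>0$, then

$$\Delta\le\frac{F(Q,\lambda)+\ln2}p+\theta W+\frac{Wd_{n,m}}n+O(\ln(n+W)).$$

The term $Wd_{n,m}/n$ can be omitted if $Q(S\le n)=1$.

*Proof:* For $\varphi\in\Omega_l$, the maximized likelihoods over $\mathcal M_0$ of all sequences with profile $\varphi$ sum to

$$\frac{m!}{\prod_k\varphi_k!}\cdot\frac{\prod_iw_{N_i}}{w_l}=\frac{P(\varphi)}{c_l},\qquad c_l:=w_mw_l\gamma^me^{-\theta l}.$$

Let $|\lambda|=\sum_i\lambda_i$ and $\mathbf q=\lambda/|\lambda|$. The best model in $\mathcal M_{\mathbf q}$ pairs $q_i$ with $N_i$. Its log-likelihood falls short of the unconstrained maximum by $\sum_iN_i\ln(N_i/(lq_i))=\mathcal E_\lambda-L(l,|\lambda|)$. Therefore

$$P(\Omega_l)=c_lD_{l,m},\qquad \mathbf E_P[e^{-\mathcal E_\lambda};\Omega_l]=c_le^{-L(l,|\lambda|)}D_l(\mathbf q).\tag{13}$$

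By the Gibbs variational principle, $\min_QF=-\ln\mathbf E_P[e^{-\mathcal E_\lambda};\Omega_n]$. Hence $\Delta=\min F+\ln P(\Omega_n)$, and (4) gives a).

For b), let $M$ be the sum of the expectations in (13) over $|l-n|\le W$. Since $\mathcal E_\lambda\ge0$, the log-sum inequality gives $F\ge-p\ln M-\ln2$. In this range of $l$,

$$c_l\le c_ne^{\theta W}/w_n\le e^{\theta W}/(w_nD_{n,m}).$$

By Lemma 1, $D_l(\mathbf q)\le D_n(\mathbf q)e^{Wd_{n,m}/n}$, and the exponential factor is not needed for $l\le n$. Summing over $l$ proves b). □

*Lower bounds.* Fix $\lambda$ and a law $Q$ on $\Omega_n$ with $F<\infty$. Expectations refer to $Q$, and primes on random variables denote independent copies.

Let $C(t)$ be the sum of $|N_i-t|$ over those $i$ for which $t$ lies between $N_i$ and $\lambda_i$. Since $L(x,y)=\int_y^x(x-t)\,dt/t$,

$$\mathbf E\mathcal E_\lambda=\sum_{k\ge1}V_k,\qquad V_k:=\int_{k-1}^k\mathbf EC(t)\,\frac{dt}t .$$

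Put $G_k=\mathbf E|H_k-H_k'|$ and $\psi_k(x)=\sqrt{Q(H_k=x)}$. With $\hat\psi_k$ the Fourier series of $\psi_k$, define

$$T_k=-\ln\frac1{2\pi}\int_{-\pi}^\pi e^{-\rho_k(1-\cos\omega)}|\hat\psi_k(\omega)|^2d\omega\ \ge0 .$$

*Lemma 3:* We have $V_k\ge G_k/(4k)$. Moreover,

$$F\ge\frac12\sum_{k=0}^{k^*}\ln\frac{\rho_k}{81(k+1)^2}\quad\text{for every }k^*\ge0,\tag{14}$$

$$F\ge\sum_{k=1}^n(T_k+V_k).\tag{15}$$

*Proof:* Let $p_i=Q(N_i\ge k)$, and let $y$ be the point of $[0,1]$ nearest to $\lambda_i-k+1$. Index $i$ contributes at least

$$\frac{p_i(1-y)^2+(1-p_i)y^2}{2k}\ge\frac{p_i(1-p_i)}{2k}$$

to $V_k$. Since $p_i=Q(H_k\ge i)$, we have $\sum_ip_i(1-p_i)=G_k/2$. This proves the first claim.

Let $\pi_\rho$ be the Poisson mass function with mean $\rho$, so that $\pi_\rho\le\rho^{-1/2}$. Under $Q$, the variables $\varphi_0,\dots,\varphi_{k^*}$ are functions of $H_1,\dots,H_{k^*+1}$. Restricting the relative entropy to these coordinates of $\varphi$ gives

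$$\mathrm{KL}(Q\|P)\ge\sum_{k=0}^{k^*}\big[\tfrac12\ln\rho_k-\mathrm{Ent}(H_{k+1})\big].$$

Some integer $x_0$ satisfies $\mathbf E|H_k-x_0|\le G_k$. Comparison with the law proportional to $e^{-|x-x_0|/(4k)}$ yields $\mathrm{Ent}(H_k)\le G_k/(4k)+\ln(9k)\le V_k+\ln(9k)$. This proves (14).

Since $H_0$ and $H_{n+1}$ are constant under $Q$,

$$\mathrm{Ent}(\varphi)\le\sum_{k=0}^n\mathrm{Ent}(H_k|H_{k+1})=\sum_{k=0}^n\big[\mathrm{Ent}(H_k,H_{k+1})-\tfrac12\mathrm{Ent}(H_k)-\tfrac12\mathrm{Ent}(H_{k+1})\big].$$

Substitute this into $\mathrm{KL}(Q\|P)\ge-\mathrm{Ent}(\varphi)-\sum_{k=0}^n\mathbf E\ln\pi_{\rho_k}(H_k-H_{k+1})$ and apply Jensen's inequality to each term. We obtain

$$\mathrm{KL}(Q\|P)\ge-\sum_{k=0}^n\ln\sum_{x,y}\psi_k(x)\,\pi_{\rho_k}(x-y)\,\psi_{k+1}(y).$$

Now $|\hat\pi_\rho(\omega)|=e^{-\rho(1-\cos\omega)}$ and $\rho_k\ge\rho_{k+1}$. By Parseval's identity and the Cauchy–Schwarz inequality, level $k$ contributes at least $(T_k+T_{k+1})/2$. This proves (15). □

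The next lemma converts $T_k$ into the derivative term of (7).

*Lemma 4:* Suppose that $\xi\to\infty$, $\sigma:=\sqrt{\rho_k\xi}\to\infty$, and $T_k\le1/\xi$. Then there is $f\in H^1(\mathbb R)$ with

$$\|f\|=1-o(1),\qquad\tfrac12\|f'\|^2\le\xi T_k+o(1),$$

such that $f^2$ is at most the density of a random variable that differs from $H_k/\sigma$ by at most $o(1)$. The $o(1)$ bounds depend only on $\xi$ and $\sigma$.

*Proof:* We drop the index $k$. Choose an integer $h\ge1$ with $h/\sigma\to0$ and $\rho/h^2\to0$, and put $\zeta=\sum_x(\psi(x+h)-\psi(x))^2$. The inequalities $1-\cos h\omega\le h^2(1-\cos\omega)$ and $1-e^{-u}\ge u(1-u/2)$ give

$$T\ge\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-e^{-\rho(1-\cos\omega)}\big)|\hat\psi|^2d\omega\ge\Big(1-\frac\rho{h^2}\Big)\frac{\rho\,\zeta}{2h^2}.$$

In particular, $\zeta=O(h^2/\sigma^2)\to0$.

For $0\le r<h$, let $f_r$ interpolate $\psi$ linearly between the points of $r+h\mathbb Z$. Set $\tilde f=(h^{-1}\sum_rf_r^2)^{1/2}$. Direct integration gives

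$$\|\tilde f\|^2=1-\zeta/6,\qquad\|\tilde f'\|^2\le h^{-1}\sum_r\|f_r'\|^2=\zeta/h^2.$$

By convexity, $\tilde f^2$ is at most the density of $H+hU$, where $U$ is an independent triangular variable on $[-1,1]$. Take $f(y)=\sqrt\sigma\,\tilde f(\sigma y)$. □

*Scales.* Assume for now that $n^{1/3}\ll m$ and $\theta\le(\ln n)^{-7}$. Put

$$a=m\sqrt\theta\to\infty,\qquad K=\frac{\ln a}\theta\sim\frac nm\ln\frac{m^3}n,\qquad\Phi=\sqrt K+c_*m^{1/3}.$$

For $k\ge1$, put

$$\xi_k=\min\{\sqrt k,\,(k^2/\rho_k)^{1/3}\},\qquad\sigma_k=\min\{k,\sqrt{\rho_k\xi_k}\}.$$

By (6), $\rho_k\sqrt k\asymp e^{\theta(K-k)}$. Since $\int_0^\infty t^{-5/6}e^{-\theta t/3}dt=\Gamma(1/6)(3/\theta)^{1/6}$, we also have

$$\kappa\sum_{k\ge1}(\rho_k/k^2)^{1/3}\sim c_*m^{1/3},\qquad\sum_{1\le k\le K}\frac1{2\sqrt k}\sim\sqrt K.\tag{16}$$

In Case (ii), fix a small $\epsilon>0$ and define the ranges

$$I_1=[\epsilon/\theta,\,1/(\epsilon\theta)],\qquad I_2=[\epsilon K,\,(1-\epsilon)K],$$

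which are disjoint for large $n$. We may assume that $m/K^{3/2}=a\theta/(\ln a)^{3/2}$ has a limit in $[0,\infty]$. If the limit is $0$, replace $I_1$ by the empty set. If it is $\infty$, replace $I_2$ by the empty set. Restricting the two sums in (16) to $I_1$ and $I_2$, respectively, then loses at most $(O(\epsilon^{1/6})+o(1))\Phi$.

On a nonempty $I_1$, we have $\rho_k/\sqrt k\asymp a\theta\to\infty$ and $\rho_k/k^2\asymp m\theta^3\to0$. On a nonempty $I_2$, we have $\rho_k\sqrt k=\Omega(a^\epsilon)$ and $\rho_k/\sqrt k=O(a^{1-\epsilon}\theta)\to0$. Thus, uniformly,

$$\begin{aligned}&\text{on }I_1:\quad\xi_k=(k^2/\rho_k)^{1/3}\ll\sqrt k,\qquad\sigma_k\xi_k=k;\\&\text{on }I_2:\quad\xi_k=\sqrt k,\qquad\rho_k\ll\sigma_k\ll\sqrt k.\end{aligned}\tag{17}$$

On both ranges, $\xi_k\to\infty$ and $\sigma_k^2=\rho_k\xi_k\to\infty$. Outside Case (ii), both ranges are taken to be empty.

*Lemma 5:* In Case (ii), $\Delta\ge(1-o(1))\Phi$.

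*Proof:* Take $(Q,\lambda)$ optimal in (12). We bound the terms of (15). The bounds below are trivial if $T_k>1/\xi_k$, since $\kappa<1$. We may therefore use the function $f$ of Lemma 4.

For $k\in I_1$, Lemma 3 and (17) give

$$\xi_kV_k\ge\frac{G_k}{4\sigma_k}\ge\frac14\iint|x-y|f(x)^2f(y)^2\,dx\,dy-o(1).$$

Applying (7) to $f/\|f\|$, we get

$$T_k+V_k\ge(\kappa-o(1))(\rho_k/k^2)^{1/3}.\tag{18}$$

Now let $k\in I_2$, write $\rho=\rho_k$ and $\sigma=\sigma_k$, and fix $R>1$. Let $\mathcal G_k$ be the event that, for all $t\in(k-1,k)$ and $0\le r\le R\sigma/\rho$, each of the intervals $[t-r,t]$ and $[t,t+r]$ contains at most $\rho r+\sigma/R^2$ of the counts $N_i$.

Since $\sigma/\rho=\sqrt k/\sigma$, this event depends only on levels $l$ with $|l-k|\le\sqrt K$, where $\rho_l\sim\rho$. The Poisson partial sums involved have means at most $\rho r+o(\sigma)$ and variances $O(\sigma)$. Kolmogorov's maximal inequality therefore gives $P(\mathcal G_k^c)\to0$ uniformly.

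Let $\mathrm{KL}_k$ be the relative entropy of $Q$ with respect to $P$ on this window of levels. By data processing,

$$Q(\mathcal G_k^c)\le\frac{\mathrm{KL}_k+\ln2}{\ln(1/P(\mathcal G_k^c))}.$$

The windows split into $O(\sqrt K)$ classes of disjoint windows. As $P$ is a product law, the $\mathrm{KL}_k$ in one class sum to at most $\mathrm{KL}(Q\|P)\le F$. Hence

$$\sum_{k\in I_2}k^{-1/2}Q(\mathcal G_k^c)=o(F+\sqrt K).\tag{19}$$

Fix $t\in(k-1,k)$ different from all $\lambda_i$. Let $\Lambda=\#\{i:\lambda_i>t\}$ and $u=|H_k-\Lambda|$. Then $C(t)$ is a sum of distances from $t$ to $u$ counts, all on the same side of $t$. On $\mathcal G_k$,

$$C(t)\ge\int_0^{R\sigma/\rho}\big(u-\rho r-\sigma/R^2\big)_+dr\ge\frac{\sigma^2}\rho\Big(\frac12\min(u/\sigma,R)^2-\frac1R\Big).$$

Let $v(y)$ be the point of $[-R,R]$ nearest to $y-\Lambda/\sigma$. Since $\sigma^2/\rho=\sqrt k$ and $v^2$ is Lipschitz,

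$$\sqrt k\,\frac{\mathbf EC(t)}t\ge\frac12\|vf\|^2-\frac1R-R^2Q(\mathcal G_k^c)-o(1).$$

Expanding $\|f'+vf\|^2\ge0$ and integrating by parts, we find

$$\|f'\|^2+\|vf\|^2\ge\int v'f^2\ge\|f\|^2-R^{-2}\|vf\|^2 .$$

Combining the last two displays with Lemma 4 and integrating over $t$ gives

$$\sqrt k\,(T_k+V_k)\ge\frac1{2(1+R^{-2})}-\frac1R-R^2Q(\mathcal G_k^c)-o(1).\tag{20}$$

Sum (18) and (20), and use (15), (16), and (19). Letting $n\to\infty$, then $R\to\infty$, and then $\epsilon\to0$, we obtain $F\ge(1-o(1))\Phi$. Since $\ln n\ll\Phi$, the lemma follows from (12). □

*Upper bounds.* One construction covers Case (ii) and part of Case (iii).

*Lemma 6:* Let $n^{1/3}\ll m$ and $\theta\le(\ln n)^{-7}$, and put $\Xi=\sum_{1\le k\le K}\min(1,1/\xi_k)$. Then

$$\Delta\le\big(\tfrac12+o(1)\big)\sum_{k\ge1}\ln_+\frac{\rho_k}{k^2}+O(\Xi+\ln^6n).\tag{21}$$

In Case (ii), moreover, $\Delta\le(1+o(1))\Phi$.

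*Proof:* We construct a pair $(Q,\lambda)$ for Lemma 2b).

*Step 1: Construction.* Fix smooth, nonnegative, compactly supported functions $f_1,f_2$ of unit norm, and a small $\delta\in(0,1)$. Constants in $O(\cdot)$ may depend on these choices, but not on $\epsilon$.

Let $g_\delta$ be the centered normal density with variance $\delta$. For $f\in\{f_1,f_2\}$, consider the stationary reversible Markov chain in which two consecutive states have density

$$f(y)\,g_\delta(y-y')\,f(y')/Z .$$

Parseval's identity gives $Z\ge1-\frac\delta2\|f'\|^2$. The chain is bounded, and its transition density lies between two positive multiples of $f$. By Doeblin's condition, its covariances decay geometrically.

Define $k_0=0$, $k_1=1$, and $k_{j+1}=k_j+\ell_j$, where $\ell_j=\lceil\delta\xi_{k_j}\rceil$ for $j\ge1$. *Block* $j$ consists of the levels in $[k_j,k_{j+1})$, and its mass is $\mu_j=s(k_j)-s(k_{j+1})$.

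By (5), the construction will leave all levels above $2\theta^{-1}\ln m$ empty. Below that height, $\theta\ell_j\to0$. Hence $k,\rho_k,\xi_k,\sigma_k$ vary by bounded factors over neighboring blocks with $j\ge1$, and by factors $1+o(1)$ on $I_1\cup I_2$. When discussing block $j\ge1$, we write $k,\rho,\xi,\sigma$ for their values at $k_j$. The definitions give

$$\ell_j\asymp\max(1,\xi),\quad\mu_j\asymp\rho\ell_j\asymp\sigma^2\max(1,\rho/k^2),\quad\sigma\ell_j=O(k),\quad\ell_j^2=O(k).\tag{22}$$

If $\ell_j\ge2$, then $\rho<k^2$, so that $\mu_j\asymp\sigma^2$. On $I_1\cup I_2$, we have $\ell_j\sim\delta\xi$ and $\mu_j\sim\delta\sigma^2\to\infty$.

Let $J$ be the last index with $k_J\le K-A_0/\theta$, where $A_0$ is a large constant. By (22), $J=O(\Xi)$. Generate $Y_1,\dots,Y_J$ from the $f_1$-chain as long as $\rho_{k_j}\ge\sqrt{k_j}$, and from an independent $f_2$-chain thereafter. Center each chain by subtracting its mean. Set

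$$X_j=\lfloor s(k_j)+\sigma_{k_j}Y_j\rfloor\quad(1\le j\le J),\qquad X_j=\lfloor s(k_j)\rfloor\quad\text{otherwise},$$

and $r_j=X_j-X_{j+1}$. Note that $X_0=m$.

For $j\le J$, we have $\mu_j=\Omega(e^{2A_0/3})$ and $r_j=\mu_j+O(\sqrt{\mu_j})$, with constants independent of $A_0$. Choose $A_0$ so large that, for these $j$, always $\mu_j/2\le r_j\le2\mu_j$, and every possible value of $X_j$ exceeds every possible value of $X_{j+1}$.

Given $Y$, draw $r_j$ independent uniform points in $(s(k_{j+1}),s(k_j)]$ for each $j$. Sort all the points as $\tau_1<\dots<\tau_m$, and put $N_i=l$ when $s(l+1)<\tau_i\le s(l)$. This defines $Q$. Let $\lambda_i=\mathbf EN_i$.

Each $N_i$ is confined to two adjacent blocks. By (5), the number of counts in blocks $j>J$ is at most

$$s_*:=s(k_{J+1})=O\big(1/(\theta\sqrt K)\big)=o(\sqrt K).$$

*Step 2: Relative entropy.* Given the block totals, $Q$ and $P$ agree. Therefore

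$$\mathrm{KL}(Q\|P)=-\mathrm{Ent}(X)-\sum_j\mathbf E\ln\pi_{\mu_j}(r_j).$$

A law on a unit cube has nonpositive differential entropy, so

$$\mathrm{Ent}(X)\ge\sum_{j=1}^J\big[\ln\sigma_{k_j}+\mathrm{ent}(Y_j|Y_{j+1})\big],$$

where the conditioning is void at the end of each chain. By Stirling's formula, block $j\in[1,J]$ contributes at most

$$\frac12\ln\frac{2\pi\mu_j}{\sigma^2}+\frac{\mathbf E(r_j-\mu_j)^2}{2\mu_j}-\mathrm{ent}(Y_j|Y_{j+1})+O(\mu_j^{-1/2}).\tag{23}$$

By (22), this is $\frac12\ln_+(\rho/k^2)+O(1)$.

Suppose that $k_j\in I_\nu$, where $\nu\in\{1,2\}$, and put $f=f_\nu$. Then (23) equals $-\mathbf E\ln g_\delta(Y_j-Y_{j+1})-\mathrm{ent}(Y_j|Y_{j+1})+o(1)$. Let $\tilde Y$ be an uncentered state, which has density $f\cdot(g_\delta*f)/Z$. By stationarity and Jensen's inequality, (23) is then

$$\mathbf E\ln\frac{f(\tilde Y)}{(g_\delta*f)(\tilde Y)}+o(1)\le-\ln Z+o(1).\tag{24}$$

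Block $0$ contributes $O(\ln n)$. A block $j>J$ contributes $\mu_j+r_j\ln(1/\mu_j)+\ln r_j!$. If it is occupied, then $\mu_j\asymp e^{-\theta(k_j-k_{J+1})}$ and $r_j=O(1)$. By (5),

$$\sum_{j>J}r_j\,\theta(k_j-k_{J+1})\le\theta\sum_{l>k_{J+1}}s(l)\le s_*.$$

These blocks therefore contribute $O(s_*)$ in total.

*Step 3: Energy.* Each index confined to a block $j>J$ contributes $O(\ell_j^2/k_j)=O(1)$ to $\mathbf E\mathcal E_\lambda$. Indices with $N_i\equiv0$ contribute nothing. Only $O(1)$ other indices can have $N_i=0$; they satisfy $N_i\le1$ and contribute $O(1)$.

For each remaining index, let $u_i=|N_i-N_i'|$, and let $\underline N_i$ and $\overline N_i$ be the extreme possible values of $N_i$. Taylor's theorem gives

$$\mathbf EL(N_i,\lambda_i)\le\frac{\mathrm{Var}\,N_i}{2\underline N_i}=\frac{\mathbf Eu_i^2}{4\underline N_i}.$$

For every integer $u\ge0$ and every $\zeta>0$,

$$u^2=u+(u-1)_++(u-1)_+^2\le(1+\zeta)u+(1+1/\zeta)(u-1)_+^2 .$$

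Use this with $\zeta=\delta$ if $\rho_l\ge\sqrt l$ at $l=\underline N_i$, and with $\zeta=1/\delta$ otherwise. Observe also that

$$u_i=\sum_l\big|\mathbf 1_{\{H_l\ge i\}}-\mathbf 1_{\{H_l'\ge i\}}\big|,\qquad(u_i-1)_+\le\frac{|\tau_i-\tau_i'|}{\rho_{\overline N_i}},$$

and that $\mathbf E(\tau_i-\tau_i')^2\le2\mathbf E(\tau_i-i)^2$. These indices therefore contribute at most $\sum_{j=1}^J(\alpha_jA_j+\alpha_j'B_j)$, where

$$A_j=\frac1{4k}\sum_{k_j<l\le k_{j+1}}\mathbf E|H_l-H_l'|,\qquad B_j=\frac1{2k\rho^2}\,\mathbf E\sum_{X_{j+1}<i\le X_j}(\tau_i-i)^2 .$$

Here $\alpha_j,\alpha_j'=O(1)$, with $\alpha_j=1+\delta+o(1)$ on $I_1$ and $\alpha_j'=1+\delta+o(1)$ on $I_2$.

For $k_j<l\le k_{j+1}$ and given $Y$, the variable $H_l-X_{j+1}$ is binomial with parameters $r_j$ and $t=(s(l)-s(k_{j+1}))/\mu_j$. Thus

$$\mathbf E|H_l-H_l'|\le(1-t)\,\mathbf E|X_{j+1}-X_{j+1}'|+t\,\mathbf E|X_j-X_j'|+\sqrt{2\mu_j}.$$

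The last term can be dropped if $\ell_j=1$, since then $t=0$.

Next, put $x_j=X_j-s(k_j)$. The moments of uniform order statistics show that, given $Y$, the variable $i-\tau_i$ has variance at most $\mu_j^2/(4r_j)$ and mean $(1-t_i)x_{j+1}+t_i(x_j+1)$, where $t_i=(i-X_{j+1})/(r_j+1)$. By convexity,

$$B_j\le\frac1{2k\rho^2}\,\mathbf E\Big[r_j\,\frac{x_{j+1}^2+(x_j+1)^2}2+\frac{\mu_j^2}4\Big].$$

By (22), $A_j$ and $B_j$ are always $O(1)$. By (17),

$$\begin{aligned}&\text{on }I_1:\quad A_j\le\tfrac\delta4\big(\mathbf E|Y_j-Y_j'|+\sqrt{2\delta}\big)+o(1),\qquad B_j=o(1);\\&\text{on }I_2:\quad B_j\le\tfrac\delta2\big(\mathbf EY_j^2+\delta/4\big)+o(1),\qquad A_j=o(1).\end{aligned}\tag{25}$$

*Step 4: Length.* We have $n=\sum_{l\ge1}s(l)$ and $\mathbf E[H_l|Y]=s(l)+(1-t)x_{j+1}+tx_j$. The rounding errors are at most $1$ per level, so (5) gives

$$\mathbf E[S|Y]-n=\sum_{j=1}^Je_jY_j+O(\theta^{-1}\ln n),$$

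with deterministic coefficients $e_j=O(\sigma\ell_j)=O(K)$.

Also, $\mathrm{Var}(S|Y)\le\sum_{j\ge1}r_j(\ell_j-1)^2$. By (22), each term with $j\le J$ is $O(K^2)$, and the other terms sum to $O(s_*\theta^{-1}\ln n)$. The geometric decay of covariances now gives

$$\mathbf E(S-n)^2=O(J\theta^{-2}\ln^2n).$$

Apply Lemma 2b) with $W=\sqrt J\,\theta^{-1}\ln^2n$, so that $p\to1$. Counting types gives $d_{n,m}\le m\ln(n+1)$, and $m/n=O(\theta)$. Hence

$$\Delta\le(1+o(1))F(Q,\lambda)+O(\sqrt J\ln^3n).\tag{26}$$

*Step 5: Conclusion.* Every block $j\in[1,J]$ contributes at most $\frac12\ln_+(\rho/k^2)+O(1)$ to $F$. All other contributions total $o(\sqrt K)+O(\ln n)$. Since $J+\sqrt K=O(\Xi)$, (26) implies (21).

In Case (ii), we use the sharper estimates. As $\delta\to0$, the density of $\tilde Y$ tends uniformly to $f^2$. By (24) and (25), a block in $I_\nu$ contributes at most $\delta(E_\nu+\omega_\delta)+o(1)$, where $\omega_\delta\to0$ as $\delta\to0$. Here $E_1$ is the value of the functional (7) at $f_1$, and

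$$E_2=\tfrac12\|f_2'\|^2+\tfrac12\int y^2f_2(y)^2\,dy.$$

The number of such blocks is $(1+o(1))\,\delta^{-1}\sum_{l\in I_\nu}1/\xi_l$.

Any other block $j\in[1,J]$ contributes $O(\ell_j/\xi)$. Since $1/\xi_l\le l^{-1/2}+(\rho_l/l^2)^{1/3}$, these blocks total $(O(\epsilon^{1/6})+o(1))\Phi$. Also $J=O(\Phi)$, so the error term in (26) is $o(\Phi)$.

By truncation and smoothing, $E_1$ can be made arbitrarily close to $\kappa$. Taking $f_2$ close to $\pi^{-1/4}e^{-y^2/2}$ makes $E_2$ arbitrarily close to $1/2$. Let $n\to\infty$, then $\epsilon\to0$, then $\delta\to0$, and finally optimize $f_1,f_2$. By (16), $\Delta\le(1+o(1))\Phi$. □

We can now treat the four cases.

**CASE: $m=O(n^{1/3})$**

The bound $D_n(\mathbf q)\le m!$ gives one half of (8).

For the other half, split the alphabet into $m_1=\lceil m/r\rceil$ groups of at most $r$ symbols. Take $r=1$ if $m^3\le n$. Otherwise, take $r$ to be a sufficiently large constant. In both cases, $t:=n/(rm_1^3)\ge1$.

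Give each symbol of group $j$ an independent Poisson count with mean $\lambda=t(j-\frac12)^2$. Let $p$ be the least probability that such a count lies in its window $[t(j-1)^2,tj^2)$. Chebyshev's inequality gives $p\ge1-4/t$. Moreover, $p$ exceeds an absolute positive constant. Indeed, the window contains all points within $\frac12\sqrt\lambda$ of $\lambda$, which handles large $\lambda$. It also contains an integer, which handles bounded $\lambda\ge1/4$.

If all the counts lie in their windows, then the sequence has length at most $n$ and reveals the group of every symbol. There are at least $m!/(r!)^{m_1}$ distinct relabelings, and the corresponding events are disjoint. For $\mathbf q$ proportional to these means, Lemma 1 gives

$$D_n(\mathbf q)\ge\sum_{l\le n}\Pr\{\text{length}=l\}\,D_l(\mathbf q)\ge\frac{m!\,p^m}{(r!)^{m_1}}=m!\,e^{-O(m^4/n)} .$$

This proves (8). The expansion for $1\ll m\ll n^{1/3}$ follows from (3), (4), and Stirling's formula. The same estimates give $\Delta=O(m)$ when $m\asymp n^{1/3}$.

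It remains to show that $\Delta=\Omega(m)$ when $m\asymp n^{1/3}$. Place $\Theta(m)$ disjoint cells in $[1/\theta,2/\theta]$, each made of five consecutive intervals of length $\lceil\theta^{-1/2}\rceil$. By (6), the number of counts in each interval has $P$-mean of order $1$.

Fix $\lambda$. If some $\lambda_i$ lies in the three central intervals of a cell, call the cell *bad* when it contains no count. Otherwise, call it bad when its middle interval contains a count. Under $P$, cells are bad independently, with probabilities bounded away from $0$.

On $\Omega_n$, each bad cell contains one member of a pair $(N_i,\lambda_i)$ with $|N_i-\lambda_i|\ge\theta^{-1/2}$. For this pair,

$$L(N_i,\lambda_i)\ge(\sqrt{N_i}-\sqrt{\lambda_i})^2=\Omega(1).$$

A pair serves at most two cells, so $\mathcal E_\lambda$ is at least a constant times the number of bad cells. Hence $\mathbf E_P[e^{-\mathcal E_\lambda};\Omega_n]\le e^{-\Omega(m)}$ uniformly in $\lambda$, and (12) gives the claim.

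**CASE: $n^{1/3}\ll m\ll n^{3/4}$**

Lemmas 5 and 6 give $\Delta\sim\Phi$, which is (9).

**CASE: $m=\Omega(n^{3/4})$ and $m\le n^{1+o(1)}$**

Put $b=\ln(m^4/n^3)$. Suppose first that $\theta\le(\ln n)^{-7}$. By (6),

$$\ln(\rho_k/k^2)=b-\theta k-\tfrac52\ln(\theta k)+O(1).\tag{27}$$

If $m\asymp n^{3/4}$, take $k^*=\lfloor c/\theta\rfloor$ for a small constant $c$. Every logarithm in (14) then exceeds $1$, so $\Delta=\Omega(1/\theta)=\Omega(n^{1/4})$. Conversely, (16) and (21) give $\Delta=O(\Phi)=O(n^{1/4})$.

If $b\to\infty$, take $k^*=\lfloor b/\theta\rfloor$. Then (12), (14), and (27) give

$$\Delta\ge\frac12\sum_{k\le b/\theta}\big(b-\theta k-o(b)\big)-O(\ln n)\sim\frac{b^2}{4\theta}.\tag{28}$$

Equation (27) also gives

$$\sum_{k\ge1}\ln_+(\rho_k/k^2)\le\frac{b^2}{2\theta}+O(b/\theta),\qquad\Xi=O(\sqrt K+b/\theta)=O(b/\theta).$$

Thus (21) matches (28).

Suppose next that $\theta>(\ln n)^{-7}$. Then $b\sim\ln m\sim\ln n$ and $\theta=o(\ln n)$. For $k\le b/\theta$, the definition of $\rho_k$ gives $\ln(\rho_k/(k+1)^2)=b-\theta k+o(b)$. Hence (28) still holds.

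For the upper bound, let $Q$ be concentrated on the profile with $H_k=\lfloor s(k)\rfloor$, and let $\lambda_i=N_i$. Then $\mathcal E_\lambda=0$ and $|\varphi_k-\rho_k|<1$. A level with $\rho_k\ge1$ contributes

$$\tfrac12\ln\rho_k+O(1)\le\tfrac12(\ln m-\theta k)+O(1)$$

to $F=-\ln P(\varphi)$.

By (5), the other levels have total mass at most $1+1/\theta$, and each occupied one has $1/\rho_k\le1+1/\theta$. Together they contribute $O((1+1/\theta)\ln(2+1/\theta))$. Hence $F\le(1+o(1))\,b^2/(4\theta)$. Finally,

$$0\le n-S\le\sum_{k\ge1}\min(1,me^{-\theta k})\le(1+\ln m)/\theta .$$

Lemma 2b) gives $\Delta\le F+O(\ln n)$, which proves (10).

**CASE: $m\ge n^{1+\eta}$**

Here $\rho_0\sim m$, $\rho_1\sim n$, and only boundedly many levels have $\rho_k\ge1$. Taking $k^*$ in (14) to be the last of them gives

$$\min F\ge\tfrac12\sum_{k\ge0}\ln_+\rho_k-O(1).$$

Conversely, take the profile in $\Omega_n$ with $\varphi_k=\lfloor\rho_k\rfloor$ for $k\ge2$. Since $\rho_k$ decays geometrically, this profile has $\varphi_k=\rho_k+O(1)$ for $k=0,1$ as well. Its point mass, with $\lambda_i=N_i$, satisfies $F=\frac12\sum_{k\ge0}\ln_+\rho_k+O(1)$.

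In (12), the terms $k=0,1$ cancel $\frac12\ln(n(m+n))$ up to $O(1)$. Since $\rho_k\asymp n^k/m^{k-1}$ for bounded $k$, this leaves (11). □

### B. Proof of Theorem 2

Every sequence $m(n)$ has a subsequence that is constant, lies at one of the two critical scales, or falls in one of the other ranges of Theorem 1.

For constant $m$ and in Case (iv), $\Delta=O(\ln n)$. For $1\ll m\ll n^{1/3}$, the expansion in Case (i) is $o(n^{1/3})$. The right-hand side of (9) is $o(n^{1/3})$, and it is $o(n^{1/4})$ when $m\ge n^{3/5}$. The right-hand side of (10) is $O((1+n/m)\ln^2(m^4/n^3))=o(n^{1/4})$. The orders at the two critical scales now give both suprema.

On $[n^{1/3},n^{3/4}]$, Theorem 1 shows that $\Delta\le n^{1/5+o(1)}$ holds exactly when $m=n^{3/5+o(1)}$. For such $m$, (9) becomes

$$\Delta\sim\sqrt{B/m}+c_*m^{1/3},\qquad B=\tfrac45\,n\ln n .$$

This expression is least at $m^{5/6}=3\sqrt B/(2c_*)$, where it equals $\frac53(9c_*^3B/4)^{1/5}$. □

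*Remark 1:* The constant $\kappa$ can be enclosed without computation. For a unit vector $f$ at which (7) is finite, let $\mathcal I=4\|f'\|^2$ be the Fisher information of $f^2$, and let $G$ be the double integral. Optimizing over dilations shows that $\kappa=\frac38\inf(\mathcal IG^2)^{1/3}$. A normal density has $\mathcal IG^2=4/\pi$.

In the other direction, let $Y$ have density $f^2$ and distribution function $\Psi$. Since $\Psi(Y)$ is uniform, Jensen's inequality gives

$$\frac G2=\int\Psi(1-\Psi)\ge\mathbf E\,\frac{\Psi(Y)(1-\Psi(Y))}{f(Y)^2}\ge e^{\mathrm{ent}(Y)-2}.$$

Stam's inequality $\mathcal Ie^{2\,\mathrm{ent}(Y)}\ge2\pi e$ [13] then gives $\mathcal IG^2\ge8\pi e^{-3}$. Therefore

$$0.4040<\frac{3\pi^{1/3}}{4e}\le\kappa\le\frac38\Big(\frac4\pi\Big)^{1/3}<0.4065,$$

and so $2.23<c_*<2.25$.

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013, pp. 2875–2879.

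[2] R. J. Baxter, "Statistical mechanics of a one-dimensional Coulomb system with a uniform charge background," *Proc. Cambridge Philos. Soc.*, vol. 59, pp. 779–787, 1963.

[3] P. Choquard and J. Stubbe, "The one-dimensional Schrödinger–Newton equations," *Lett. Math. Phys.*, vol. 81, pp. 177–184, 2007.

[4] M. D. Donsker and S. R. S. Varadhan, "Asymptotics for the polaron," *Commun. Pure Appl. Math.*, vol. 36, pp. 505–528, 1983.

[5] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Universal compression of power-law distributions," arXiv:1504.08070, 2015.

[6] M. Feder, Y. Fogel, R. Urbanke, and I. Shoshani, "A layered simplex architecture for large alphabets," arXiv:2608.19908, 2026.

[7] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, pp. 1893–1901, 1992.

[8] A. Orlitsky and N. Santhanam, "Speaking of infinity," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2215–2230, 2004.

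[9] A. Orlitsky, N. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, no. 7, pp. 1469–1481, 2004.

[10] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation," arXiv:1503.07940, 2015.

[11] G. Shamir, "Universal lossless compression with unknown alphabets: The average case," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, pp. 4915–4944, 2006.

[12] Y. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transmiss.*, vol. 23, pp. 175–186, 1987.

[13] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, pp. 101–112, 1959.

[14] W. Szpankowski, "On asymptotics of certain recurrences arising in universal coding," *Probl. Inf. Transmiss.*, vol. 34, pp. 55–61, 1998.

[15] W. Szpankowski and M. J. Weinberger, "Minimax pointwise redundancy for memoryless models over large alphabets," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, pp. 4094–4104, 2012.

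[16] X. Yang and A. R. Barron, "Large alphabet compression and predictive distributions through Poissonization and tilting," arXiv:1401.3760, 2014.
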